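\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\FCC}{\mathtt{FCC}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
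\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{Minimax Regret without Logarithmic Gaps for\\ Decentralized Online Learning with Compressed Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decentralized online convex optimization when $n$ learners may send only compressed messages to their neighbors. For a gossip matrix with spectral gap $\rho$ and an $\omega$-contractive compressor, the best available regret bounds are $O(n\sqrt{\tau T})$ for convex losses and $O(n\tau\ln T)$ for strongly convex losses, with $\tau=\omega^{-1}\rho^{-1/2}\ln n\ln(\rho^{-1})$. The known lower bounds contain neither logarithm in $\tau$. We determine the minimax regret up to absolute constants. For all $n$, $\omega$ and $\rho\le1/2$, the correct value is
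\[
\tau=\omega^{-1}\rho^{-1/2}\ln(1+n\sqrt\rho).
\]
First, we give a single-loop compressed gossip method that reaches accuracy $\epsilon$ in $O(\omega^{-1}\rho^{-1/2}\ln(1/\epsilon))$ rounds, which removes the factor $\ln(\rho^{-1})$. Second, we give a layered method that attains $\tau=\Delta/\omega$ on every graph of diameter $\Delta$. Third, we prove a matching lower bound on every graph and determine the largest possible order of $\Delta$ given $n$ and $\rho$. For $\omega=1$, these results also close the $\ln n$ gap that remained under exact communication.
\end{abstract}

\section{Introduction}

Decentralized online convex optimization (D-OCO) \citep{yan,hosseini,wan} describes $n$ learners that sit at the vertices of an undirected graph $\G=([n],E)$ and learn from separate data streams. In round $t\in[T]$, learner $i$ commits to a point $\w_i(t)$ of a convex set $\K\subseteq\R^d$ and is then shown a convex local loss $f_{t,i}$. It is judged on the sum $f_t=\sum_{j=1}^nf_{t,j}$, through the regret
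\[
R(T,i)=\sum_{t=1}^Tf_t(\w_i(t))-\min_{\w\in\K}\sum_{t=1}^Tf_t(\w).
\]
With exact messages, \citet{wan} obtain $O(n\rho^{-1/4}\sqrt{T\ln n})$ regret for convex losses and $O(n\rho^{-1/2}\ln n\ln T)$ for strongly convex losses, where $\rho$ is the spectral gap of the gossip matrix $P$. Their lower bounds match except for the factor $\ln n$.

To save bandwidth, messages can be passed through a compressor of quality $\omega\in(0,1]$. After a series of improvements \citep{tu,cao,yanga,zhou}, the strongest guarantees in this setting are those of Ascent-FTRL \citep{yangc}, listed in Table~\ref{tab}. They exceed the lower bounds of \citet{yanga} by $\sqrt{\ln n\ln(\rho^{-1})}$ and $\ln n\ln(\rho^{-1})$. Moreover, those lower bounds are proved on the cycle, where $\rho=\Theta(n^{-2})$, so they do not cover other pairs $(n,\rho)$. This leaves the question: \emph{what is the exact order of the minimax regret as a function of $T$, $n$, $\rho$ and $\omega$?}

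\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\caption{Regret bounds for large $T$. Here $\Delta$ is the diameter and $\ell_*=\ln(1+n\sqrt\rho)$. The first lower bound is for the cycle. The last row is the worst case over networks with given $n$ and $\rho\le1/2$.}
\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Source}&\textbf{Convex}&\textbf{Strongly convex}\\
\midrule
\citet{yanga}&$\Omega(\omega^{-1/2}\rho^{-1/4}n\sqrt T)$&$\Omega(\omega^{-1}\rho^{-1/2}n\ln T)$\\
\citet{yanga,zhou}&$O(\omega^{-1/2}\rho^{-1}n\sqrt{T\ln n})$&$O(\omega^{-1}\rho^{-2}n\ln n\ln T)$\\
\citet{yangc}&$O(\omega^{-1/2}\rho^{-1/4}n\sqrt{T\ln n\ln\rho^{-1}})$&$O(\omega^{-1}\rho^{-1/2}n\ln n\ln\rho^{-1}\ln T)$\\
\midrule
\textbf{Theorem~\ref{thm:pi}}&$O(\omega^{-1/2}\rho^{-1/4}n\sqrt{T\ln n})$&$O(\omega^{-1}\rho^{-1/2}n\ln n\ln T)$\\
\textbf{Theorems~\ref{thm:layer} and~\ref{thm:lower}} (every graph)&$\Theta(\omega^{-1/2}n\sqrt{T\Delta})$&$\Theta(\omega^{-1}n\Delta\ln T)$\\
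\textbf{Theorem~\ref{thm:minimax}}&$\Theta(\omega^{-1/2}\rho^{-1/4}n\sqrt{T\ell_*})$&$\Theta(\omega^{-1}\rho^{-1/2}n\,\ell_*\ln T)$\\
\bottomrule
\end{tabular}
\end{table}

We answer this question in three steps. The factor $\ln(\rho^{-1})$ arises because the gossip routine of \citet{yangc} compresses each message repeatedly, until its relative squared error is $O(\rho^2)$. Their recursion damps all eigendirections of $I-P$ at the same slow rate, of order $\sqrt\rho$. We use a recursion that damps the direction with eigenvalue $\mu$ at a rate proportional to $\sqrt\rho+\mu$. The additional damping absorbs the compression error, so one compression per iteration suffices. We call the method PI-gossip, after its proportional--integral form.

The factor $\ln n$ is sometimes necessary and sometimes not. To obtain its correct form we develop Layered-gossip, which collects the gradients at a root and sends their average back. A compressor may enlarge a vector, so errors can grow exponentially along a path. Making every hop accurate to $1/\Delta$ would prevent this, at the price of a factor $\ln\Delta$. We instead let all layers keep forwarding their residuals at constant accuracy, and show that $O(\Delta/\omega)$ rounds suffice.

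Finally, we prove that a delay of order $\Delta/\omega$ is unavoidable on every graph, and that the largest diameter compatible with $n$ and $\rho$ has order $\rho^{-1/2}\ln(1+n\sqrt\rho)$.

\section{Related Work}

This section places our results among earlier work on D-OCO and on compression. Appendix~\ref{app:related} gives the origins of the proof techniques.

\subsection{Decentralized Online Convex Optimization (D-OCO)}

The first algorithms combined one gossip step per round with gradient descent \citep{yan} or dual averaging \citep{hosseini}. \citet{wan} reached the optimal power of $\rho$ by holding decisions fixed over blocks and running accelerated gossip on the cumulative gradients within each block. We keep their online framework and change how the average is computed.

When gradients can be forwarded exactly, a network acts as a feedback delay of at most $\Delta$, and regret of order $\sqrt{\Delta T}$ follows from results on delayed feedback \citep{hsieh}. \citet{hoeven} prove diameter-dependent bounds under a bit budget. They consider a different regret, with one active learner per round, and design their own encodings. Here each learner has one use per round of an arbitrary prescribed compressor.

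\subsection{Compressed Communication}

\citet{tu} and \citet{cao} proved the first regret bounds for D-OCO with contractive compressors. \citet{yanga} obtained the optimal power of $\omega$ and the first lower bounds. \citet{zhou} recovered the same upper bounds by applying warm-started compressed gossip to cumulative gradients, and \citet{yangc} then obtained the optimal power of $\rho$. For learners attached to a central server, \citet{yangb} achieve optimal regret by combining error feedback \citep{seide} with repeated compression in both directions. Layered-gossip can be viewed as an extension of their scheme from depth one to arbitrary depth.

\subsection{Gossip with Compressed Communication}

Choco-gossip \citep{koloskova} compresses the difference between each state and a public copy of it, and needs $O(\omega^{-1}\rho^{-2}\ln(1/\epsilon))$ rounds. Compressed primal--dual methods with linear rates were given by \citet{kovalev} and \citet{lead}. \citet{toghani} add momentum, with an accelerated guarantee for very accurate compressors. The closest result is Ascent-gossip \citep{yangc}, which places repeated compression inside the recursion of \citet{liumorse} and needs $O(\omega^{-1}\rho^{-1/2}\ln(\rho^{-1})\ln(1/\epsilon))$ rounds.

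\section{Preliminaries}

We now fix the notation, the protocol and the assumptions, which follow \citet{yangc}.

\paragraph{Notation.} We write $\norm\cdot$ and $\norm\cdot_F$ for the Euclidean and Frobenius norms, and $\one$ for the all-ones vector. Throughout, $n\ge2$. In formal statements, $O$, $\Omega$ and $\Theta$ hide only absolute constants.

\paragraph{Protocol.} In each round, after playing and observing its loss, a learner passes at most one vector through the compressor. The output is delivered to all its neighbors, and silence is identified with the message $\zero$. Our upper bounds allow an adaptive adversary that sees all earlier rounds, including the randomness used in them.

\begin{assumption}[Gossip matrix]\label{a:first}
The prescribed matrix $P$ is symmetric, doubly stochastic and positive semidefinite, with $\rho=1-\lambda_2(P)\in(0,1)$. For $i\ne j$, we have $P_{ij}>0$ exactly when $(i,j)\in E$.
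\end{assumption}

\noindent\textbf{Remark.} Edges of weight zero play no role in gossip, so we have deleted them from $\G$. We denote the diameter of $\G$ by $\Delta$. In both of our algorithms, learner $i$ uses the messages $\vq_j$ of a round only through its own message and the gossip average $\sum_jP_{ij}\vq_j$.

\begin{assumption}[Convexity and strong convexity]
For some $\alpha\ge0$, every local loss satisfies $f_{t,i}(\vy)\ge f_{t,i}(\vx)+\inner{\nabla f_{t,i}(\vx)}{\vy-\vx}+\frac\alpha2\norm{\vy-\vx}^2$ on $\K$. The convex case is $\alpha=0$.
\end{assumption}

\begin{assumption}[Bounded gradient norm]
All local losses satisfy $\norm{\nabla f_{t,i}(\w)}\le G$ on $\K$.
\end{assumption}

\begin{assumption}[Bounded domain]
The set $\K$ is closed and convex, $\zero\in\K$, and $\norm\w\le D$ on $\K$.
\end{assumption}

\begin{assumption}[Compressor]\label{a:last}
Conditionally on its input and on everything that precedes it, each call of the compressor satisfies $\E\norm{\C(\vv)-\vv}^2\le(1-\omega)\norm\vv^2$. Calls made in the same round need not be independent.
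\end{assumption}

Strong convexity gives $\alpha\norm{\w-\w'}\le\norm{\nabla f_{t,i}(\w)-\nabla f_{t,i}(\w')}$, and hence
\begin{equation}\label{eq:diam}
\alpha\norm{\w-\w'}\le2G\qquad\text{for all }\w,\w'\in\K.
\end{equation}
To treat both loss classes and all horizons together, we define for $\tau>0$
\[
\Rate(\tau)=\begin{cases}nGD\sqrt{T\min\{T,\tau\}},&\alpha=0,\\[2pt] nG^2\alpha^{-1}\,\tau\ln(1+T/\tau),&\alpha>0.\end{cases}
\]
This function is nondecreasing, and $\Rate(c\tau)\le c\,\Rate(\tau)$ for $c\ge1$.

\paragraph{Repeated compression.} The procedure $\FCC(\vv,M)$ of \citet{huang} takes $M$ rounds. It starts from $\vc^0=\zero$, transmits the increments $\vc^{m+1}-\vc^m=\C(\vv-\vc^m)$, and returns $\vc^M$.

\begin{lemma}[Lemma 2 in \citet{huang}]\label{lem:fcc}
Under Assumption~\ref{a:last}, $\E\norm{\FCC(\vv,M)-\vv}^2\le(1-\omega)^M\norm\vv^2$.
\end{lemma}

\section{Main Results}

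We begin with the gossip method and the online algorithm built on it. We then sharpen the regret bound with the layered method and show that the result cannot be improved.

\subsection{Accelerated Gossip with One Compression per Iteration}

In PI-gossip (Algorithm~\ref{alg:pi}), learner $i$ holds a state $\vx_i$, a public copy $\hat\vx_i$ as in Choco-gossip, and a private velocity $\vv_i$. The disagreement $\vy_i$ between the public copies is used twice. It drives the velocity, which produces acceleration. It is also added directly to the state, which produces the additional damping.

\begin{algorithm}[t]
\caption{PI-gossip}\label{alg:pi}
\begin{algorithmic}[1]
\STATE \textbf{Input:} states $\vx_i^{0}$, public copies $\hat\vx_i^{0}$, number of rounds $L$
\STATE Set $\gamma=\omega/60$, $\sigma=\sqrt\rho$ and $\vv_i^0=\zero$
\FOR{$k=0,\dots,L-1$, in parallel for all $i$}
\STATE Send $\vq_i^k=\C(\vx_i^k-\hat\vx_i^k)$; the public copy becomes $\hat\vx_i^{k+1}=\hat\vx_i^k+\vq_i^k$
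\STATE $\vy_i^k=\sum_jP_{ij}\hat\vx_j^{k+1}-\hat\vx_i^{k+1}$
\STATE $\vx_i^{k+1}=\vx_i^k+\gamma(\vy_i^k+\vv_i^k)$ and $\vv_i^{k+1}=\vv_i^k+\gamma(\vy_i^k-\sigma\vv_i^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gossip}
Let $\bar\vx=\frac1n\sum_i\vx_i^0$ and $e_k=\sum_i(\|\vx_i^k-\bar\vx\|^2+\|\vx_i^k-\hat\vx_i^k\|^2)$. Under Assumptions~\ref{a:first} and~\ref{a:last}, Algorithm~\ref{alg:pi} preserves the average of the states and satisfies
\[
\E[e_k]\le3\Bigl(1-\frac{\omega\sqrt\rho}{150}\Bigr)^k\E[e_0].
\]
\end{theorem}

\noindent\textbf{Remark.} Each iteration is a single communication round, so $O(\omega^{-1}\rho^{-1/2}\ln(1/\epsilon))$ rounds reduce the error by a factor $\epsilon\le1/2$. This improves Theorem 1 of \citet{yangc} by a factor $\ln(\rho^{-1})$, for the same error measure and the same class of compressors.

\subsection{PI-FTRL}

We use the blocked follow-the-regularized-leader (FTRL) scheme of \citet{wan}. The rounds are cut into $B=\lceil T/L\rceil$ blocks of length $L$, the last possibly shorter. Learner $i$ plays one point $\w_i(b)$ throughout block $b$, starting from $\w_i(1)=\zero$. Define
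\[
\vd_i(b)=\sum_{t\in\text{block }b}\bigl(\nabla f_{t,i}(\w_i(b))-\alpha\w_i(b)\bigr),\qquad
\bar\vd(b)=\frac1n\sum_i\vd_i(b),\qquad\bar\vz(b)=\sum_{k<b}\bar\vd(k).
\]
By \eqref{eq:diam}, $\norm{\vd_i(b)}\le\Gamma:=3LG$.

During block $b\ge2$, a communication routine receives the vectors $\vd_i(b-1)$ and spends the $L$ rounds computing estimates $\vz_i(b)$ of $\bar\vz(b)$. We set $\vz_i(1)=\zero$. The next decision is
\begin{equation}\label{eq:ftrl}
\w_i(b+1)=\argmin_{\w\in\K}\Bigl\{\inner{\vz_i(b)}\w+\frac{\lambda+(b-1)L\alpha}2\norm\w^2\Bigr\},
\end{equation}
where $\lambda=8G\sqrt{LT}/D$ if $\alpha=0$ and $\lambda=2L\alpha$ otherwise. The following reduction is essentially that of \citet{wan}. We include its proof for completeness.

\begin{lemma}\label{lem:red}
Under Assumptions~\ref{a:first}--\ref{a:last}, suppose that $\E\norm{\vz_i(b)-\bar\vz(b)}\le\Gamma$ for all $i$ and all $b<B$. Then $\E[R(T,i)]=O(\Rate(L))$ for all $i$. If the hypothesis holds on average over $i$, so does the conclusion.
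\end{lemma}

PI-FTRL uses Algorithm~\ref{alg:pi} as the routine, with the warm start of \citet{zhou}. In block $b$ it starts from the states $\vz_i(b-1)+\vd_i(b-1)$ and the public copies left by the previous block, which are initially zero. The velocities are reset to zero, and the final states are the $\vz_i(b)$.

\begin{theorem}\label{thm:pi}
Under Assumptions~\ref{a:first}--\ref{a:last}, PI-FTRL with $L=\lceil150\,\omega^{-1}\rho^{-1/2}\ln(24n)\rceil$ satisfies
\[
\E[R(T,i)]=O\bigl(\Rate(\omega^{-1}\rho^{-1/2}\ln n)\bigr)\qquad\text{for every }i.
\]
With $L=\lceil150\,\omega^{-1}\rho^{-1/2}\ln24\rceil$, it satisfies $\frac1n\sum_i\E[R(T,i)]=O(\Rate(\omega^{-1}\rho^{-1/2}))$.
\end{theorem}

\subsection{Layered-FTRL}

Fix any learner $r$ as the root. Let $h(i)$ be the distance from $i$ to $r$, and let $H=\max_ih(i)\le\Delta$. The parents $\mathrm{pa}(i)$ and the children $\mathrm{ch}(i)$ are the neighbors of $i$ at depths $h(i)-1$ and $h(i)+1$. For $i\ne r$, put $p_i=\sum_{j\in\mathrm{pa}(i)}P_{ij}>0$. The two numbers $h(i)$ and $p_i$ depend only on $P$ and are computed once, before the game.

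Communication is organized in \emph{sweeps}. A sweep has three slots of $M$ rounds. In slot $c\in\{0,1,2\}$, the learners with $h(i)\equiv c\pmod3$ run $\FCC$ on a vector fixed at the start of the sweep, and the others are silent. The parents of $i$, its children, and its neighbors of equal depth speak in different slots. The gossip averages therefore give learner $i$ the sums $\sum_{j\in\mathrm{pa}(i)}P_{ij}\vq_j$ and $\sum_{j\in\mathrm{ch}(i)}P_{ij}\vq_j$ separately.

In Algorithm~\ref{alg:layer}, $\va_i$ is what learner $i$ still has to pass toward the root, and $\vc_i$ is what it still has to pass to its children. All variables start at zero and persist across blocks. Layered-FTRL is the update \eqref{eq:ftrl} with this routine.

\begin{algorithm}[t]
\caption{Layered-gossip in block $b\ge2$}\label{alg:layer}
\begin{algorithmic}[1]
\STATE Every learner sets $\va_i\leftarrow\va_i+\vd_i(b-1)/n$
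\FOR{$K$ upward sweeps}
\STATE Every $i\ne r$ sends $\vq_i=\FCC(\va_i/p_i,M)$ and sets $\va_i\leftarrow\va_i-p_i\vq_i$
\STATE Then every $i$ sets $\va_i\leftarrow\va_i+\sum_{j\in\mathrm{ch}(i)}P_{ij}\vq_j$
\ENDFOR
\STATE The root sets $\vc_r\leftarrow\vc_r+\va_r-\vz_r$, and then $\vz_r\leftarrow\va_r$
\FOR{$K$ downward sweeps}
\STATE Every $i$ sends $\vq_i=\FCC(\vc_i,M)$ and sets $\vc_i\leftarrow\vc_i-\vq_i$
\STATE Then every $i\ne r$ adds $p_i^{-1}\sum_{j\in\mathrm{pa}(i)}P_{ij}\vq_j$ to both $\vc_i$ and $\vz_i$
\ENDFOR
\STATE \textbf{Output:} $\vz_i(b)=\vz_i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:layer}
Under Assumptions~\ref{a:first}--\ref{a:last}, Layered-FTRL with $K=2H+1$, $M=\lceil4/\omega\rceil$ and $L=6KM\le90\Delta/\omega$ satisfies
\[
\E[R(T,i)]=O\bigl(\Rate(\Delta/\omega)\bigr)\qquad\text{for every }i.
\]
\end{theorem}

To compare this with spectral bounds, we define
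\[
\Lambda(n,\rho)=\rho^{-1/2}\ln(1+n\sqrt\rho).
\]

\begin{lemma}\label{lem:diam}
Under Assumption~\ref{a:first}, $\Delta\le\rho^{-1/2}\ln(1+22n\sqrt\rho)\le22\Lambda(n,\rho)$.
\end{lemma}

\noindent\textbf{Remark.} Up to constants, Theorem~\ref{thm:layer} is thus never worse than the first bound of Theorem~\ref{thm:pi}. On the cycle, it improves on \citet{yangc} by a factor $\ln n$ for convex losses and $\ln^2n$ for strongly convex losses. The gain can also be polynomial. Two equal cliques joined by one edge have $\Delta=3$, while every gossip matrix on this graph has $\rho\le4/n$.

\subsection{Lower Bounds}

Like \citet{yanga}, we use the erasure compressor. It returns its input if a coin of bias $\omega$ succeeds, and $\zero$ otherwise. Coins are independent across rounds. Within a round, the learners either share one coin or have independent coins, and both versions satisfy Assumption~\ref{a:last}. The algorithm is arbitrary: it may know $P$, use a shared random seed, observe whole local losses, and read each incoming message separately.

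\begin{theorem}\label{thm:lower}
Let $\G$ be any connected graph. Put $\kappa=1$ for a shared coin, and let $\kappa$ be the maximum degree for independent coins. Let $\K$ be the ball of radius $D$ around $\zero$ in $\R^d$, where $d\ge1$, and take $D=G/(4\alpha)$ if $\alpha>0$. There is a learner $i$ such that, for every $T$ and every algorithm, some adversary satisfying the assumptions forces
\[
\E[R(T,i)]=\Omega\bigl(\Rate(\Delta/(\kappa\omega))\bigr).
\]
If $d\ge T$, the adversary can be taken oblivious.
\end{theorem}

\begin{lemma}\label{lem:graph}
For every $n\ge2$ and $\rho\in(0,1/2]$, there is an $n\times n$ matrix satisfying Assumption~\ref{a:first}, with spectral gap exactly $\rho$, whose graph has maximum degree $O(1)$ and diameter $\Omega(\Lambda(n,\rho))$.
\end{lemma}

Theorem~\ref{thm:layer} with Lemma~\ref{lem:diam}, and Theorem~\ref{thm:lower} with Lemma~\ref{lem:graph}, give the two halves of our main result.

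\begin{theorem}\label{thm:minimax}
Let $T\ge1$, $n\ge2$, $\rho\in(0,1/2]$ and $\omega\in(0,1]$. In the worst case over gossip matrices, compressors and domains satisfying Assumptions~\ref{a:first}--\ref{a:last} (with $D$ unrestricted when $\alpha>0$), the minimax value of $\max_i\E[R(T,i)]$ is
\[
\Theta\Bigl(\Rate\bigl(\omega^{-1}\rho^{-1/2}\ln(1+n\sqrt\rho)\bigr)\Bigr).
\]
The upper bound holds for all $\rho\in(0,1)$ and for adaptive adversaries. The lower bound holds even for oblivious adversaries and independent compressor calls.
\end{theorem}

\noindent\textbf{Remark.} The factor $\ln(\rho^{-1})$ is never needed. If $n^{-2+\epsilon}\le\rho\le1/2$ for a fixed $\epsilon>0$, the full factor $\ln n$ is needed. In this range PI-FTRL, which has no root, is already minimax optimal, and for $\omega=1$ so is the algorithm of \citet{wan}. For $\rho=\Theta(n^{-2})$ no logarithm is needed. For smaller $\rho$ we have $\Lambda=\Theta(n)$, and the regret stops growing as $\rho$ decreases. This agrees with the earlier lower bounds, which concern only the cycle.

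\section{Conclusion and Future Work}

We have shown that D-OCO with a worst-case $\omega$-contractive compressor has minimax regret $\Theta(\Rate(\Delta/\omega))$ on every graph, and we have found the worst case of this quantity for given $n$ and $\rho\le1/2$. We also obtained accelerated consensus with a single compression per iteration.

Two questions remain. Layered-FTRL uses a root and precomputed depths, and we do not know whether a method without such labels attains the minimax rate for $\rho$ near or below $n^{-2}$. In addition, our lower bounds use a worst-case compressor, so particular compressors such as Top-$k$ may allow smaller regret.

\appendix

\section{Additional Related Work}\label{app:related}

Proportional--integral consensus goes back at least to \citet{freeman}. Without compression, Algorithm~\ref{alg:pi} discretizes a momentum flow with Hessian-driven damping \citep{alvarez}, and our potential function was suggested by Lyapunov analyses of such flows \citep{chenluo}. The new point is that this damping controls an arbitrary contractive compressor at the accelerated rate.

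Aggregating at a root in $O(\Delta)$ exact rounds is standard; see \citet{scaman}. Relays that keep forwarding refinements of their estimates appear in work on information velocity over Gaussian channels \citep{domanovitz}.

Lemma~\ref{lem:diam} refines the diameter bound of \citet{alon}. It applies the polynomial method of \citet{cfm,cgy} to the two ends of a geodesic. Subdividing an expander, as in Lemma~\ref{lem:graph}, is a familiar device; see for example \citet{louder}.

The lower bounds repeat a random loss over a block \citep{wo} and place it on distant learners \citep{wan,yanga}. They also use two classical ideas: revealing one coordinate at a time \citep{ny}, and a Bayesian argument for logarithmic regret \citep{vovk}.

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:gossip}}

Stack the local vectors as the columns of $X_k,\hat X_k,V_k\in\R^{d\times n}$, and let $Z_k=\hat X_{k+1}-X_k$. Assumption~\ref{a:last} gives
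\begin{equation}\label{eq:Z}
\E\norm{Z_k}_F^2\le(1-\omega)\,\E\|X_k-\hat X_k\|_F^2.
\end{equation}
The vectors $\vy_i^k$ are the columns of $-(X_k+Z_k)(I-P)$. Since $(I-P)\one=0$ and $V_0=0$, induction gives $V_k\one=0$ and $X_k\one=X_0\one$. Thus the average is preserved.

\paragraph{One eigendirection.} Let $\vu\perp\one$ be a unit eigenvector of $I-P$. Its eigenvalue $\mu$ lies in $[\sigma^2,1]$. Write $\vx=X_k\vu$, $\vv=V_k\vu$ and $\vz=Z_k\vu$. One iteration maps $(\vx,\vv)$ to $(\vx^+,\vv^+)=(\vx+\gamma\dot\vx,\vv+\gamma\dot\vv)$, where
\[
\dot\vx=\vv-\mu(\vx+\vz),\qquad\dot\vv=-\sigma\vv-\mu(\vx+\vz).
\]
Define the quadratic forms
\[
Q(\vx,\vv)=\norm\vx^2+\frac{\norm\vv^2}\mu,\qquad
\Phi(\vx,\vv)=Q(\vx,\vv)+\frac{\norm{\vx-\vv}^2}{1+\sigma}+\frac{\norm{\vv+\sigma\vx}^2}{(1+\sigma)\mu}.
\]
We omit the arguments when they are $(\vx,\vv)$. Because $\sigma^2\le\mu\le1$, each of the last two terms is at most $2Q$, and at most $\norm\vx^2$ when $\vv=\zero$. Hence
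\begin{equation}\label{eq:equiv}
Q\le\Phi\le5Q,\qquad\Phi(\vx,\zero)\le3\norm\vx^2.
\end{equation}

Expand $\Phi(\vx^+,\vv^+)=\Phi+2\gamma A+\gamma^2\Phi(\dot\vx,\dot\vv)$. The identities $\dot\vx-\dot\vv=(1+\sigma)\vv$ and $\dot\vv+\sigma\dot\vx=-(1+\sigma)\mu(\vx+\vz)$ show that
\begin{align*}
A&=\inner\vx{\dot\vx}+\mu^{-1}\inner\vv{\dot\vv}+\inner{\vx-\vv}\vv-\inner{\vv+\sigma\vx}{\vx+\vz}\\
&=-(\sigma+\mu)Q-\inner{2\vv+(\sigma+\mu)\vx}\vz,
\end{align*}
where the four terms $\pm\inner\vx\vv$ have cancelled. Since $\sigma+\mu\le2\sqrt\mu$, we have $\norm{2\vv+(\sigma+\mu)\vx}^2\le8\mu Q$. Young's inequality then yields
\[
2A\le-2\sigma Q-\mu Q+8\norm\vz^2.
\]

For the second-order term, we apply $\norm{\va+\mathbf b+\vc}^2\le3(\norm\va^2+\norm{\mathbf b}^2+\norm\vc^2)$ and $\sigma^2\le\mu\le1$ to get
\[
\norm{\dot\vx}^2\le3(\mu Q+\norm\vz^2),\qquad\mu^{-1}\norm{\dot\vv}^2\le3(\mu Q+\norm\vz^2).
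\]
With \eqref{eq:equiv} and $\gamma=\omega/60$, this gives
\[
\gamma^2\Phi(\dot\vx,\dot\vv)+\frac{3\gamma^2}\omega\norm{\dot\vx}^2\le\Bigl(30\gamma+\frac{9\gamma}\omega\Bigr)\gamma(\mu Q+\norm\vz^2)\le\gamma(\mu Q+\norm\vz^2).
\]
When we add the first- and second-order bounds, the terms $\gamma\mu Q$ cancel. Using $Q\ge\Phi/5$, we obtain
\begin{equation}\label{eq:mode}
\Phi(\vx^+,\vv^+)+\frac3\omega\norm{\vx^+-\vx}^2\le\Bigl(1-\frac{\omega\sigma}{150}\Bigr)\Phi+9\gamma\norm\vz^2.
\end{equation}

\paragraph{All eigendirections.} Let $\Phi_k$ be the sum of $\Phi(X_k\vu,V_k\vu)$ over an orthonormal eigenbasis of $\one^\perp$, each term with its own $\mu$. Since $(X_{k+1}-X_k)\one=0$, summing \eqref{eq:mode} gives
\[
\Phi_{k+1}+\frac3\omega\norm{X_{k+1}-X_k}_F^2\le\Bigl(1-\frac{\omega\sigma}{150}\Bigr)\Phi_k+\frac{3\omega}{20}\norm{Z_k}_F^2.
\]
Moreover, $X_{k+1}-\hat X_{k+1}=(X_{k+1}-X_k)-Z_k$ and $1+2/\omega\le3/\omega$, so
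\[
\|X_{k+1}-\hat X_{k+1}\|_F^2\le\frac3\omega\norm{X_{k+1}-X_k}_F^2+\Bigl(1+\frac\omega2\Bigr)\norm{Z_k}_F^2.
\]
Put $\Psi_k=\Phi_k+\|X_k-\hat X_k\|_F^2$. We add the last two inequalities and use \eqref{eq:Z} together with $(1+\frac{13\omega}{20})(1-\omega)\le1-\frac{7\omega}{20}$. The result is $\E\Psi_{k+1}\le(1-\omega\sigma/150)\,\E\Psi_k$. Finally, \eqref{eq:equiv} and $V_0=0$ give $e_k\le\Psi_k$ and $\Psi_0\le3e_0$.\qed

\subsection{Proof of Theorem~\ref{thm:pi}}

Write $L=\lceil150\,\omega^{-1}\rho^{-1/2}\ln(24m)\rceil$ with $m\in\{n,1\}$. By average preservation, the states in block $b$ have mean $\bar\vz(b)$. Let $\epsilon_b^2$ be the expectation of the error $e_L$ at the end of block $b$, with $\epsilon_1=0$.

Adding the vectors $\vd_i(b-1)$ changes both the centered state matrix and $X-\hat X$ by at most $\sqrt n\,\Gamma$ in Frobenius norm. By Theorem~\ref{thm:gossip}, the next $L$ rounds multiply the expected error by at most $1/(8m)$. Minkowski's inequality gives
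\[
\epsilon_b\le\frac{\epsilon_{b-1}+\sqrt{2n}\,\Gamma}{\sqrt{8m}}\le\frac{\epsilon_{b-1}}2+\frac\Gamma2\sqrt{\frac nm}.
\]
By induction, $\sum_i\E\norm{\vz_i(b)-\bar\vz(b)}^2\le\epsilon_b^2\le n\Gamma^2/m$. By Jensen's inequality, the hypothesis of Lemma~\ref{lem:red} holds for every $i$ when $m=n$, and on average when $m=1$.\qed

\subsection{Proof of Theorem~\ref{thm:layer}}

The $2K$ sweeps take $6KM$ rounds, with $K\le3\Delta$ and $M\le5/\omega$. By Lemma~\ref{lem:red}, it suffices to show that $\E\norm{\vz_i(b)-\bar\vz(b)}\le\Gamma$. Since $(1-\omega)^{M/2}\le e^{-2}<1/5$, Lemma~\ref{lem:fcc} implies, for any random input $\vv$,
\begin{equation}\label{eq:fifth}
\E\norm{\FCC(\vv,M)-\vv}\le\tfrac15\E\norm\vv,\qquad\E\norm{\FCC(\vv,M)}\le\tfrac65\E\norm\vv.
\end{equation}

\paragraph{Upward sweeps.} Learner $j\ne r$ subtracts $p_j\vq_j$. By the symmetry of $P$, its parents together add the same vector. Hence $\sum_i\va_i=\bar\vz(b)$ throughout block $b$ after line 1.

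Consider the potential $U=\sum_{i\ne r}4^{h(i)}\E\norm{\va_i}$. By the triangle inequality and \eqref{eq:fifth}, its value after one sweep is at most
\[
\sum_{j\ne r}\Bigl(4^{h(j)}\E\norm{\va_j-p_j\vq_j}+4^{h(j)-1}\E\norm{p_j\vq_j}\Bigr)\le\Bigl(\frac15+\frac3{10}\Bigr)U=\frac U2.
\]
Line 1 increases $U$ by at most $4^H\Gamma$. Its value $U_b$ at the end of block $b$ therefore satisfies $U_b\le2^{-K}(U_{b-1}+4^H\Gamma)$. Since $2^K=2\cdot4^H$ and $U_1=0$, we get $U_b\le\Gamma$. At the end of the block, $\bar\vz(b)-\vz_r(b)=\sum_{i\ne r}\va_i$, so
\begin{equation}\label{eq:root}
\E\norm{\vz_r(b)-\bar\vz(b)}\le\Gamma/4.
\end{equation}
Together with $\norm{\bar\vz(b)-\bar\vz(b-1)}\le\Gamma$, this also gives $\E\norm{\vz_r(b)-\vz_r(b-1)}\le3\Gamma/2$.

\paragraph{Downward sweeps.} Now let $W=\max_i4^{-h(i)}\E\norm{\vc_i}$. The weights $P_{ij}/p_i$ over $j\in\mathrm{pa}(i)$ sum to one. By \eqref{eq:fifth}, after one sweep
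\[
\E\norm{\vc_i}\le\tfrac15\,4^{h(i)}W+\tfrac65\,4^{h(i)-1}W=\tfrac12\,4^{h(i)}W.
\]
Thus each sweep at least halves $W$. Line 6 adds $\vz_r(b)-\vz_r(b-1)$ to $\vc_r$, so the value at the end of block $b$ satisfies $W_b\le2^{-K}(W_{b-1}+3\Gamma/2)$. Since $W_1=0$ and $H\ge1$, induction gives $W_b\le4^{-H}\Gamma$.

The difference $\vz_j-\vc_j$ changes only in line 8, so it equals the sum of all vectors that $j$ has sent downward. Hence, at the end of a block, every $i\ne r$ satisfies
\[
\vz_i-\vz_r=\sum_{j\in\mathrm{pa}(i)}\frac{P_{ij}}{p_i}\bigl((\vz_j-\vz_r)-\vc_j\bigr).
\]
Induction on the depth yields
\[
\E\norm{\vz_i(b)-\vz_r(b)}\le W_b\sum_{k=0}^{h(i)-1}4^k\le\frac\Gamma3.
\]
With \eqref{eq:root}, the total error is at most $7\Gamma/12$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Slow information.} Take two learners at distance $\Delta$. Every learner is at distance at least $m=\lceil\Delta/2\rceil$ from one of them. So for one of the two, which we call $i$, the set $S$ of learners at distance at least $m$ has $|S|\ge n/2$.

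An \emph{open path to $j$} in an interval of rounds is a walk $j_0,\dots,j_k=j$ with $j_0\in S$, together with rounds $t_1<\dots<t_k$ of the interval, such that the coin of $j_{l-1}$ succeeds in round $t_l$ for every $l$. Fix all coins and the seed of the algorithm. We use the following fact.
\begin{quote}
$(*)$ If $[s,t-1]$ contains no open path to $i$, then changing the losses of the learners in $S$ during $[s,t-1]$ does not change $\w_i(t)$.
\end{quote}
Indeed, the observations of a learner $j\notin S$ can first change only through a changed message. The coin of the sender must then succeed, and the sender either lies in $S$ or had its observations changed in an earlier round. By induction on the rounds, this produces an open path to $j$.

Set $N=\lceil\Delta/(12\kappa\omega)\rceil$, so that $N-1\le m/(6\kappa\omega)$. An open path to $i$ has at least $m$ steps. For independent coins, we take a union bound over its last $m$ steps and their rounds. For a shared coin, only the rounds need to be chosen. In both cases, a given interval of $N-1$ rounds contains an open path to $i$ with probability at most
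\begin{equation}\label{eq:open}
\kappa^m\binom{N-1}m\omega^m\le\Bigl(\frac{e\kappa\omega(N-1)}m\Bigr)^m\le\Bigl(\frac e6\Bigr)^m\le\frac12.
\end{equation}

It suffices to prove a lower bound of $\Omega(\Rate(N))$. For $\beta(t)=1+(t-1)/N$, we have
\begin{equation}\label{eq:beta}
\frac T{\sqrt{\beta(T)}}\ge\sqrt{\frac{T\min\{T,N\}}2},\qquad\sum_{t=1}^T\frac1{\beta(t)}\ge N\ln\Bigl(1+\frac TN\Bigr).
\end{equation}
Information does sometimes arrive early, and the learner must not be able to earn a large negative regret on those occasions. The two constructions below prevent this in different ways. We write $\ve_k$ for the standard basis vectors and $w^{(k)}=\inner\w{\ve_k}$.

\paragraph{An oblivious adversary for $d\ge T$.} Cut the rounds into $B=\lceil T/N\rceil$ blocks of length $N$, the last possibly shorter. Round $t$ lies in a block of index at most $\beta(t)$. Draw independent uniform signs $\xi_b$. Let $a_b=D/\sqrt B$ if $\alpha=0$, and $a_b=G/(40\alpha b)$ if $\alpha>0$. Put
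\[
\w^*_{<b}=\sum_{k<b}\xi_ka_k\ve_k,\qquad\w^*=\w^*_{<B+1},\qquad\psi_b(x)=\sqrt{x^2+a_b^2}-a_b.
\]
All these points lie in $\K$. In block $b$, the losses are
\[
f_{t,j}(\w)=\frac\alpha2\norm{\w-\w^*_{<b}}^2+\mathbb I\{j\in S\}\,\frac G2\,\psi_b\bigl(w^{(b)}-\xi_ba_b\bigr).
\]
They are nonnegative and $\alpha$-strongly convex, and their gradients have norm at most $2\alpha D+G/2\le G$.

Up to the end of block $b$, the sign $\xi_b$ affects only the losses of $S$ within that block. By $(*)$ and \eqref{eq:open}, with probability at least $1/2$ over the coins, no decision of $i$ in block $b$ depends on $\xi_b$. Since $\psi_b$ is even and convex,
\[
\tfrac12\bigl(\psi_b(x-a_b)+\psi_b(x+a_b)\bigr)\ge\psi_b(a_b)=(\sqrt2-1)a_b\qquad\text{for all }x.
\]
On the complementary event the loss is still nonnegative. For $t$ in block $b$, we conclude that
\[
\E f_t(\w_i(t))\ge\frac12\cdot\frac n2\cdot\frac G2(\sqrt2-1)a_b\ge\frac{nGa_b}{20},\qquad f_t(\w^*)=\frac{n\alpha}2\sum_{k=b}^Ba_k^2.
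\]
If $\alpha=0$, the expected regret is at least $nGDT/(20\sqrt{\beta(T)})$. If $\alpha>0$, then $\sum_{k\ge b}k^{-2}\le2/b$ shows that round $t$ contributes at least
\[
\frac{nG^2}{800\alpha b}-\frac{nG^2}{1600\alpha b}\ge\frac{nG^2}{1600\alpha\beta(t)}.
\]
In both cases \eqref{eq:beta} gives $\Omega(\Rate(N))$. Some fixed choice of the signs achieves at least this average.

\paragraph{An adaptive adversary for every $d\ge1$.} Now the coins determine the blocks. A block that starts in round $s$ ends after the first round $t$ for which either $[s,t]$ contains an open path to $i$, or $t=s+N-1$. We continue the coins beyond round $T$ for this definition. The block lengths are independent and identically distributed. They are at most $N$, and have mean at least $N/2$ by \eqref{eq:open}.

Let $b(t)$ be the index of the block that contains $t$. It is determined by the coins of earlier rounds. The first $b(t)$ blocks have total length at most $t-1+N$, so Wald's identity gives $\E\,b(t)\le2\beta(t)$. For signs $\xi_1,\xi_2,\dots$ independent of the coins and the seed, define
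\[
f_{t,j}(\w)=\frac\alpha2\norm\w^2-\mathbb I\{j\in S\}\,\frac G4\,\xi_{b(t)}w^{(1)}.
\]
These losses satisfy the assumptions. By $(*)$, once the coins and the seed are fixed, $\w_i(t)$ is a function of $\xi_1,\dots,\xi_{b(t)-1}$.

If $\alpha=0$, take independent uniform signs. The expected loss of learner $i$ is then zero. Khintchine's inequality $\E|\sum_kc_k\xi_k|\ge(\frac12\sum_kc_k^2)^{1/2}$, followed by the Cauchy--Schwarz and Jensen inequalities, gives
\[
\E R(T,i)=\frac{|S|GD}4\,\E\Bigl|\sum_{t=1}^T\xi_{b(t)}\Bigr|\ge\frac{nGD}8\,\E\frac T{\sqrt{2b(T)}}\ge\frac{nGDT}{16\sqrt{\beta(T)}}.
\]

If $\alpha>0$, draw $\theta$ uniformly from $[-1,1]$, and let the signs be conditionally independent with mean $\theta$. Put $\nu=|S|G/(4n\alpha)\in[D/2,D]$. Then $f_t(\w)=\frac{n\alpha}2(\norm\w^2-2\nu\xi_{b(t)}w^{(1)})$, and averaging over $\xi_{b(t)}$ gives
\[
\E\bigl[f_t(\w_i(t))-f_t(\nu\theta\ve_1)\bigr]=\frac{n\alpha}2\,\E\norm{\w_i(t)-\nu\theta\ve_1}^2.
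\]
Among $k$ signs, the number $l$ of positive ones is uniform on $\{0,\dots,k\}$, and the posterior of $(1+\theta)/2$ is $\mathrm{Beta}(l+1,k-l+1)$. Every estimator of $\theta$ from $k$ signs therefore has mean squared error at least
\[
\frac4{k+1}\sum_{l=0}^k\frac{(l+1)(k-l+1)}{(k+2)^2(k+3)}=\frac2{3(k+2)}\ge\frac1{3(k+1)}.
\]
We apply this with $k=b(t)-1$, conditionally on the coins and the seed. By Jensen's inequality, round $t$ contributes at least
\[
\frac{n\alpha\nu^2}6\,\E\frac1{b(t)}\ge\frac{nG^2}{768\alpha\beta(t)}.
\]
In both cases \eqref{eq:beta} completes the proof.\qed

\section{Proof of Supporting Lemmas}

\subsection{Proof of Lemma~\ref{lem:red}}

If $T\le L$, the claim follows from $R(T,i)\le nGT\max_{\w,\w'\in\K}\norm{\w-\w'}$, from \eqref{eq:diam}, and from $L\ln(1+T/L)\ge T\ln2$. So assume $T>L$.

Let $L_b$ be the length of block $b$, and define
\[
\ell_b(\w)=\inner{\bar\vd(b)}\w+\frac{\alpha L_b}2\norm\w^2,\qquad F_b(\w)=\frac\lambda2\norm\w^2+\sum_{k=1}^b\ell_k(\w),\qquad\vu_b=\argmin_{\w\in\K}F_b(\w).
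\]
The function $F_b$ is $\lambda_b$-strongly convex, where $\lambda_b=\lambda+\alpha\sum_{k\le b}L_k$. Set $\vu_{-1}=\vu_0=\zero$ and $\lambda_{-1}=\lambda_0=\lambda$. Summing $\ell_b(\vu_b)\le F_b(\vu_b)-F_{b-1}(\vu_{b-1})$ over $b$ gives
\begin{equation}\label{eq:btl}
\sum_{b=1}^B\bigl(\ell_b(\vu_b)-\ell_b(\w)\bigr)\le\frac\lambda2\norm\w^2\qquad\text{for all }\w\in\K.
\end{equation}

The gradient of $\ell_b$ at $\w$ is the average over $j$ of $\sum_t(\nabla f_{t,j}(\w_j(b))+\alpha(\w-\w_j(b)))$. By \eqref{eq:diam}, $\ell_b$ is therefore $\Gamma$-Lipschitz on $\K$. The strong convexity of $F_{b-1}$ and $F_b$ gives
\[
\lambda_{b-1}\norm{\vu_b-\vu_{b-1}}^2\le\ell_b(\vu_{b-1})-\ell_b(\vu_b),
\]
so $\norm{\vu_b-\vu_{b-1}}\le\Gamma/\lambda_{b-1}$. For $b\ge2$, the points $\w_j(b)$ and $\vu_{b-2}$ are the projections onto $\K$ of $-\vz_j(b-1)/\lambda_{b-2}$ and $-\bar\vz(b-1)/\lambda_{b-2}$. For $b=1$, both are zero. Since projection is nonexpansive,
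\begin{equation}\label{eq:dist}
\E\norm{\w_j(b)-\vu_b}\le\E\norm{\w_j(b)-\vu_{b-2}}+\frac{2\Gamma}{\lambda_{b-2}}\le\frac{9LG}{\lambda_{b-2}}.
\end{equation}

Fix $t$ in block $b$, and abbreviate $\w_j=\w_j(b)$ and $\vg=\nabla f_{t,j}(\w_j)$. For every $\w\in\K$,
\begin{align*}
f_{t,j}(\w_i)-f_{t,j}(\w)&\le G\norm{\w_i-\w_j}+\inner\vg{\w_j-\w}-\frac\alpha2\norm{\w_j-\w}^2\\
&\le G\norm{\w_i-\vu_b}+2G\norm{\w_j-\vu_b}+\inner{\vg-\alpha\w_j}{\vu_b-\w}+\frac\alpha2\bigl(\norm{\vu_b}^2-\norm\w^2\bigr).
\end{align*}
The second step adds the nonnegative term $\frac\alpha2\norm{\w_j-\vu_b}^2$. Summed over $j$ and over the block, the last two terms equal $n(\ell_b(\vu_b)-\ell_b(\w))$. We take $\w$ to be the best decision in hindsight and apply \eqref{eq:btl} and \eqref{eq:dist}:
\[
\E R(T,i)\le\frac{n\lambda}2\max_{\w\in\K}\norm\w^2+27nLG^2\sum_{b=1}^B\frac{L_b}{\lambda_{b-2}}.
\]
For $\alpha=0$, this is at most $8nGD\sqrt{LT}$. For $\alpha>0$, we have $\lambda_{b-2}\ge\alpha Lb$ and $\norm\w\le2G/\alpha$, so it is at most $31nLG^2\alpha^{-1}(1+\ln B)$. Both bounds are $O(\Rate(L))$.

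If the hypothesis holds only on average, then \eqref{eq:dist} holds on average over $j$. Averaging the same inequalities over $i$ proves the last claim.\qed

\subsection{Proof of Lemma~\ref{lem:diam}}

Let $S$ and $S'$ be the first and the last $m=\lceil\Delta/4\rceil$ vertices of a shortest path of length $\Delta$. Their distance is $\Delta-2(m-1)>\Delta/2$. With $k=\lfloor\Delta/2\rfloor$, every polynomial $p$ of degree at most $k$ therefore satisfies $\one_S^\top p(P)\one_{S'}=0$, where $\one_S$ is the indicator vector of $S$.

Take $p(x)=T_k(2x/(1-\rho)-1)$, where $T_k$ is the Chebyshev polynomial. Then $|p|\le1$ on $[0,1-\rho]$, and
\[
p(1)=T_k\Bigl(\frac{1+\rho}{1-\rho}\Bigr)=\cosh\bigl(2k\operatorname{artanh}\sqrt\rho\bigr)\ge\tfrac12e^{\Delta\sqrt\rho-1}.
\]
Separating the eigenvector $\one$ gives
\[
0=\one_S^\top p(P)\one_{S'}\ge p(1)\frac{m^2}n-m,
\]
so $p(1)\le n/m\le4n/\Delta$. For $u=\Delta\sqrt\rho$, we conclude that $e^u-1\le ue^u\le8e\,n\sqrt\rho\le22n\sqrt\rho$. This is the first inequality. The second follows from $1+22x\le(1+x)^{22}$.\qed

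\subsection{Proof of Lemma~\ref{lem:graph}}

The \emph{Laplacian gap} of a graph is the second smallest eigenvalue of its combinatorial Laplacian. By \citet{friedman}, for every $\epsilon>0$, a random $3$-regular graph on an even number $m$ of vertices has second adjacency eigenvalue at most $2\sqrt2+\epsilon$ with probability tending to one. For the finitely many small $m$, take any connected $3$-regular graph. We obtain an absolute constant $c_0>0$ and, for every even $m\ge4$, a $3$-regular graph $\mathcal H_m$ on $m$ vertices with Laplacian gap at least $c_0$. Let $c_1=1/(16(2+6/c_0))$ and $\Lambda=\Lambda(n,\rho)$.

\paragraph{The graph.} We first build a graph $\G_0$ with $n$ vertices, maximum degree at most $3$, diameter at least $\Lambda/7$, and Laplacian gap at least $c_1\rho$.

If $n\sqrt\rho<4$, take the path. Its diameter is $n-1\ge\Lambda/2$, and its gap is $4\sin^2(\pi/(2n))\ge4/n^2\ge\rho/4$.

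Otherwise let $m=2\lfloor n\sqrt\rho/2\rfloor\ge4$. Then $\rho^{-1/2}\le n/m\le2\rho^{-1/2}$ and $1+n\sqrt\rho\le m+3\le m^2$. Insert $n-m$ new vertices into the $3m/2$ edges of $\mathcal H_m$, as evenly as possible. With $s=2(n-m)/(3m)$, each edge becomes a path whose length lies between
\[
\max\{1,s\}\ge\frac25+\frac{3s}5=\frac{2n}{5m}\qquad\text{and}\qquad s+2\le\ell:=\frac{2n}m.
\]
A ball of radius $k$ in $\mathcal H_m$ has at most $4^k$ vertices. Hence the diameter of $\G_0$ is at least $\frac{2n}{5m}\log_4m\ge\Lambda/7$.

To bound the gap, let $g$ be a real function on the vertices of $\G_0$, and let $\mathcal D$ be the sum of $(g(u)-g(v))^2$ over its edges. Let $\bar g$ be the mean of $g$ over the original vertices. The gap of $\mathcal H_m$ and the Cauchy--Schwarz inequality along each path give
\[
\sum_{u\text{ original}}(g(u)-\bar g)^2\le\ell\,\mathcal D/c_0.
\]
Assign each new vertex $v$ to one endpoint $o(v)$ of its path, and put $o(v)=v$ for the original vertices. Each original vertex receives at most $3\ell$ vertices. By Cauchy--Schwarz again, $\sum_v(g(v)-g(o(v)))^2\le\ell^2\mathcal D$. Since $\ell^2\le16/\rho$,
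\[
\sum_v(g(v)-\bar g)^2\le2\ell^2\mathcal D+6\ell^2\mathcal D/c_0\le\frac{\mathcal D}{c_1\rho}.
\]
Replacing $\bar g$ by the mean over all vertices can only decrease the left side. So the Laplacian gap is at least $c_1\rho$.

\paragraph{The matrix.} Let $\mathcal L$ be the Laplacian of $\G_0$, let $k=\lceil12/c_1\rceil$, and put $P_1=(I-\mathcal L/6)^k$. This matrix is symmetric, doubly stochastic and positive semidefinite. Its spectral gap satisfies $\rho_1\ge1-e^{-2\rho}\ge\rho$, because $\rho\le1/2$. The matrix
\[
P=\Bigl(1-\frac\rho{\rho_1}\Bigr)I+\frac\rho{\rho_1}P_1
\]
has the same three properties and spectral gap exactly $\rho$. Its graph joins only vertices within distance $k$ in $\G_0$. It therefore has maximum degree at most $4^k$ and diameter at least $\Lambda/(7k)$, where $k$ is an absolute constant.\qed

\end{document}
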